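# Online Data Utility Maximization Beyond 1 − 1/e with Small Contributions and a Constant Budget Share

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data collector with a fixed budget buys data instances from workers who arrive in random order, and every decision is final. Li, Wu and Zhu gave a competitive ratio of 0.1218 for this problem, in the limit where each instance contributes a vanishing fraction of the optimum. In the same limit, for monotone submodular utilities and arbitrary costs, we obtain in polynomial time a ratio arbitrarily close to $1-(1-\rho)^{1/\rho}$. Here $\rho$ is the share of the total cost that the budget covers, and the algorithm does not know it. The guarantee also holds if the costs, instead of the contributions, are small. For every fixed $\rho>0$ it exceeds the limiting ratio $1-1/e$ recently obtained for unit costs, and at $\rho=1/2$ it equals $3/4$. For $\rho\le 1/2$ it is optimal among algorithms making polynomially many utility queries, even offline.**

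***Index Terms*—Crowdsensing, Data utility, Submodular secretary problem, Budget constraint, Competitive ratio.**

## I. Introduction

Crowdsensing lets a data collector assemble a training set by paying workers for labeled instances. Instances differ in price, and an instance is worth less once similar ones have been bought. Workers do not wait, so each offer must be answered before the later ones are seen.

Li, Wu and Zhu [1] study this task as a submodular secretary problem with a knapsack constraint. They assume that no instance contributes more than $1/\lambda$ of the offline optimum, and their main theorem gives a competitive ratio of $0.1218$ as $\lambda\to\infty$. The strongest related result that we know is due to Abdi et al. [2]. For unit costs and a budget $k\to\infty$, they obtain $1-1/e$ and show that this is optimal in the worst case.

That worst case allows the budget to be a vanishing share of the total cost, whereas in applications the share can be substantial. For example, one experiment in [1] offers between 400 and 1400 instances, at about ten cents each, to a collector with thirty dollars. For unit costs and a budget share $\rho$, an *offline* algorithm achieves [3], [4]

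$$\alpha(\rho)=1-(1-\rho)^{1/\rho}>1-1/e .$$

*Can a collector who must decide online achieve the same ratio?* We show that it can, up to an arbitrarily small loss, for monotone submodular utilities and random arrivals, provided that the contributions or the costs are sufficiently small.

**Challenges.** *First*, the offline algorithm selects each attractive instance at rate one for a period longer than one. An online algorithm has one unit of time, and instances arrive at rate one, so arrivals alone are too slow. *Second*, the longer process must fit within the budget, although neither the optimum nor the total cost is known.

**Our approach.** We buy the instances of an early time window without looking at their utility, and hold them as a *reserve*. We then run a greedy process that draws on both new arrivals and the reserve. The two sources are combined so that every attractive instance is picked at exactly the required rate. An instance is charged more the longer it has been attractive, and an adaptive threshold controls the total charge. The reserve and the later purchases then fit within both the budget and the time available.

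## II. System Model and Problem Formulation

### A. System Model

There is a set $U$ of $n$ instances. Instance $x$ has cost $c_x>0$, and $c(S)=\sum_{x\in S}c_x$. The collector knows $n$ and the budget $B>0$. The instances arrive in uniformly random order. This includes i.i.d. workers, by conditioning on the realized instances. On each arrival the collector learns the cost and irrevocably accepts or rejects.

As in [5], the collector draws $n$ independent uniform numbers in $[0,1]$, sorts them, and assigns them to the arrivals in order. The instances then have independent uniform *timestamps*.

### B. Data Utility

Write $V(x\mid S)=V(S\cup\{x\})-V(S)$ and $z^+=\max\{z,0\}$.

**Definition 1 (Data utility).** *A data utility is a function $V:2^U\to\mathbb R_{\ge0}$ with $V(\emptyset)=0$ that is monotone and submodular: $V(x\mid S)\ge V(x\mid S')\ge0$ whenever $S\subseteq S'$.*

The collector may query $V$ only on sets of instances that have arrived. We use the following consequence of submodularity. For an ordered set $A=\{a_1,a_2,\dots\}$, put $d_i=V(a_i\mid\{a_1,\dots,a_{i-1}\})$. Then

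$$\sum_i d_i=V(A),\qquad V(A')\ge\sum_{a_i\in A'}d_i\quad\text{for all }A'\subseteq A. \tag{1}$$

### C. Problem Formulation

**Definition 2 (Online data utility maximization).** *A set $S$ is feasible if $c(S)\le B$. The collector must accept a feasible set $S$, and $\mathbb E V(S)$ is compared with the largest utility $\mathrm{OPT}$ of a feasible set. The budget share is $\rho=\min\{1,B/c(U)\}$.*

For $0<r<1$ define

$$\tau(r)=\frac{-\ln(1-r)}{r}=\sum_{k\ge0}\frac{r^k}{k+1},$$

so that $\alpha(r)=1-e^{-\tau(r)}$. The series gives

$$1<\tau(r)\le\frac1{1-r},\qquad 0<\tau'(r)\le\frac1{1-r}. \tag{2}$$

Since $e^{-\tau(r)}\le1-r$, the function $\alpha$ is increasing and $1$-Lipschitz on $(0,1]$.

## III. Online Algorithm

### A. Overview

Fix an accuracy $0<\varepsilon\le1/100$ and put

$$\delta=\varepsilon^3,\qquad \gamma=\varepsilon^{14},\qquad h=\gamma/n^2,\qquad B'=(1+\delta)B .$$

An instance is *cheap* if $c_x\le\gamma B$. All other instances are rejected. The algorithm has three stages.

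The *sampling stage* observes and rejects the set $P$ of cheap instances with timestamps at most $\varepsilon$. It computes the utility $\hat v$ of a feasible subset of $P$ that is at least half as good as the best such subset. Sviridenko's polynomial-time $(1-1/e)$-approximation for monotone submodular maximization under a knapsack constraint [6] suffices. The stage then sets

$$\hat C=\frac{c(P)+\varepsilon^2B}{\varepsilon(1-\varepsilon)},\quad r=\min\Big\{1-\varepsilon,\frac B{\hat C}\Big\},\quad \tau=\tau(r),\quad N=\Big\lfloor\frac{\tau-\varepsilon}{h}\Big\rfloor,\quad \kappa=\frac{\hat v}{\varepsilon^{10}B^2}. \tag{3}$$

Let $U'$ be the set of cheap instances outside $P$. Rescale their timestamps linearly from $(\varepsilon,1]$ to $(0,1]$, and call the results $t_x$. Conditional on the sampling stage, the $t_x$ are independent and uniform. Define

$$q_s=h\big((1-h)^s-(1-r)\big)^+\quad(0\le s<N),\qquad q=\sum_{s<N}q_s .$$

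The *reserve stage* is the interval $(0,q]$. The *selection stage* follows it and consists of $N$ consecutive slots, numbered $0,\dots,N-1$, each of length $(1-r)h$.

These stages fit in the available time. Comparing the sum with an integral gives

$$0<q\le hr+\int_0^\infty\big(e^{-z}-(1-r)\big)^+dz=r\big(1-(1-r)\tau+h\big). \tag{4}$$

Hence, by (2) and $h\le\varepsilon^2\le(1-r)\varepsilon$,

$$q+N(1-r)h\le r+(1-r)^2\tau+h-(1-r)\varepsilon\le1 .$$

### B. Selecting Data Instances

Slot $j$ carries out step $j$ of a greedy process. At the start of that step, the process has a set $R_j$ of *picked* instances and an efficiency threshold $\pi_j$. Initially $R_0=\emptyset$ and $\pi_0=0$. A reserve instance is bought on arrival, but enters $R_j$ only if it is picked later.

**Definition 3 (Charge and eligibility).** *For $x\in U'$, let $s_x(j)$ be the number of steps $i<j$ in which $x$ is eligible. The charge of $x$ in step $j$ is*

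$$g_x(j)=c_x(1-h)^{-s_x(j)} .$$

*Instance $x$ is eligible in step $j$ if $x\notin R_j$ and $V(x\mid R_j)>\pi_jg_x(j)$.*

This recursive definition applies whether or not $x$ has arrived. Once $x$ arrives, the collector computes its counter by testing $x$ against the stored pairs $(R_i,\pi_i)$.

In Alg. 1, to *request* an instance means to accept it if the remaining budget covers its cost. The picks do not depend on whether requests succeed.

**Algorithm 1: Selecting Instances with a Reserve**

1. Run the sampling stage and compute (3).
2. Request each $x\in U'$ that arrives in the reserve stage. Give it an independent *level* $K_x$ with $\Pr[K_x=s]=q_s/q$.
3. For $j=0,\dots,N-1$:
   - When $x\in U'$ arrives in slot $j$, draw $\xi_x$ uniformly from $[0,1]$. If $x$ is eligible in step $j$ and $\xi_x\le(1-h)^{s_x(j)}/(1-r)$, then pick $x$ and request it. This is a *direct pick*.
   - At the end of the slot, pick each reserve instance $x$ that is eligible in step $j$ and has $K_x=s_x(j)$. This is a *reserve pick*.
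   - Update the state by (5).
4. Reject every instance that is not requested.

### C. Updating the Efficiency Threshold

Let $\Delta_j$ be the set picked in step $j$, and let $G_j=\sum_{x\in\Delta_j}g_x(j)$. Starting from $Z_0=0$, set

$$R_{j+1}=R_j\cup\Delta_j,\qquad Z_{j+1}=(Z_j+G_j-hB')^+,\qquad \pi_{j+1}=\kappa Z_{j+1}. \tag{5}$$

Thus $Z_j$ is a backlog of charges that drains by $hB'$ per step, and the threshold is proportional to it.

By (2), $\tau\le1/\varepsilon$, so $N\le n^2\varepsilon^{-15}$. The numbers of arithmetic operations and utility queries are therefore polynomial in $n$ and $1/\varepsilon$. The accepted set is always feasible.

## IV. Theoretical Analysis

**Theorem 1.** *Let $V$ be a monotone submodular data utility, let the arrival order be uniformly random, and let $0<\varepsilon\le1/100$. Assume that at least one of the following holds:*

*(a) $V(\{x\})\le\mathrm{OPT}/\lambda$ for all $x$, where $\lambda\ge\varepsilon^{-15}$;*

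*(b) $c_x\le\varepsilon^{14}B$ for all $x$.*

*Then the set $S$ accepted by Alg. 1 satisfies*

$$\mathbb E V(S)\ge\big(1-(1-\rho)^{1/\rho}-10\varepsilon\big)\,\mathrm{OPT}.$$

Condition (a) is the hypothesis of [1]. Condition (b) includes unit costs with a large budget, the setting of [2].

We first determine the distribution of the picks. We then define a likely event on which all requests succeed, and bound the utility on that event.

The following notation is used throughout.

- $O$ is a best feasible set of cheap instances, and $V^*=V(O)$. Note that $\hat v\le V^*$.
- $O'=O\setminus P$, $H=V(O')$, and $W_j=\sum_{o\in O'\setminus R_j}g_o(j)$.
- $L$ consists of the $m=\lceil\varepsilon^{-2}\rceil$ cheap instances of largest singleton utility, or of all cheap instances if there are fewer than $m$.
- $V^\circ$ is the largest utility of a feasible set of cheap instances outside $L$.

Since $h\tau\le\varepsilon$, we have $Nh\le(1-h)\tau$. Together with (2), this gives

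$$(1-h)^{-N}\le e^{Nh/(1-h)}\le e^{\tau}=e^{r\tau}e^{(1-r)\tau}\le\frac e{1-r}\le\frac3\varepsilon .$$

So every charge is at most $\bar g=3\varepsilon^{13}B$.

### A. Distribution of the Picks

Let $\mathcal F_j$ record the sampling stage, the sets $\Delta_0,\dots,\Delta_{j-1}$, and the type (direct or reserve) of each of these picks. It determines the states, counters and eligible sets of steps $0,\dots,j$. It does not record the arrival times of unpicked instances of $U'$.

**Lemma 1.** *Conditional on $\mathcal F_j$, each eligible instance $x$ is picked in step $j$ with probability exactly $h$. Given that it is picked, the pick is direct with probability at most $(1-r)g_x(j)/c_x$. The outcomes, including the types, are conditionally independent across instances.*

*Proof.* Condition on the sampling stage, and draw independent seeds $(t_x,\xi_x,K_x)$ for all $x\in U'$ in advance. Define

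$$D_x(j,s)=\Big\{t_x\text{ lies in slot }j,\ \xi_x\le\tfrac{(1-h)^s}{1-r}\Big\},\qquad A_x(s)=\{t_x\le q,\ K_x=s\}.$$

These events are disjoint, with probabilities $h\min\{1-r,(1-h)^s\}$ and $q_s$. Their union $E_x(j,s)$ therefore has probability $h(1-h)^s$. An instance that is eligible in step $j$ with counter $s$ is picked exactly when $E_x(j,s)$ occurs.

Fix a possible history of steps $0,\dots,j-1$. It prescribes all counters and eligible sets. By induction on the steps, this history occurs exactly when each seed produces the prescribed outcomes at its own eligible steps. This is a separate condition on each seed, so the seeds remain independent given the history.

Suppose that $x$ is eligible in step $j$ and was previously eligible in steps $j_0<\dots<j_{s-1}$. The condition on its seed is that none of the events $E_x(j_a,a)$, $a<s$, occurs. These events and $E_x(j,s)$ are pairwise disjoint, because they use different slots and different levels. The conditional probability of a pick is thus

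$$\frac{h(1-h)^s}{1-\sum_{a<s}h(1-h)^a}=h .$$

Given a pick, it is direct with probability $\min\{1-r,(1-h)^s\}/(1-h)^s\le(1-r)g_x(j)/c_x$. □

### B. A Likely Event

We use a standard form of the Chernoff bound. Let $Y_1,Y_2,\dots\in[0,b]$ be a finite adapted sequence, and let $y_i$ be the conditional mean of $Y_i$ given the past. For $0<\eta\le1$ and $a>0$, each of the inequalities

$$\sum_{i\le j}Y_i\le(1+\eta)\sum_{i\le j}y_i+a,\qquad \sum_{i\le j}Y_i\ge(1-\eta)\sum_{i\le j}y_i-a \tag{6}$$

holds for all $j$ simultaneously with probability at least $1-e^{-\eta a/b}$. Indeed, convexity and the bounds $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta(1-\eta)$ show that

$$\exp\Big(\frac\eta b\sum_{i\le j}\big(Y_i-(1+\eta)y_i\big)\Big)\quad\text{and}\quad\exp\Big(\frac\eta b\sum_{i\le j}\big((1-\eta)y_i-Y_i\big)\Big)$$

are supermartingales. The maximal inequality for nonnegative supermartingales gives the claim.

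**Lemma 2.** *The event $\mathcal E$ that all of the following hold has probability at least $1-\varepsilon^2$.*

1. *$r\,c(U')\le B$ and $r\ge\rho-4\varepsilon$.*
2. *$V^\circ\le12\hat v/\varepsilon^2$.*
3. *$|\Delta_j|\le1$ for all $j<N$.*
4. *$W_j\le B'$ for all $j\le N$.*
5. *The instances requested in the reserve stage cost at most $(1+\delta)q\,c(U')+\delta B$.*
6. *For all $j\le N$, the direct picks of steps $i<j$ cost at most $(1+\delta)(1-r)\sum_{i<j}G_i+\delta B$.*

*Proof.* *Item 1.* Let $C$ be the total cost of the cheap instances. Apply both parts of (6) to $c(P)$, with $\eta=\varepsilon$, $a=\varepsilon^2B$ and $b=\gamma B$. Except with probability $2e^{-1/\varepsilon}$,

$$C\le\hat C\le\frac{(1+\varepsilon)C+2\varepsilon B}{1-\varepsilon}\le\frac{1+3\varepsilon}{1-\varepsilon}\cdot\frac B\rho .$$

Both claims follow, since $(1-\varepsilon)/(1+3\varepsilon)\ge1-4\varepsilon$.

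*Item 2.* We may assume $V^\circ>0$. Then $|L|=m$, and the smallest singleton utility $v$ in $L$ is positive. Except with probability $(1-\varepsilon)^m\le e^{-1/\varepsilon}$, the sample meets $L$, so $v\le2\hat v$.

Take a set attaining $V^\circ$. Its numbers $d_i$ from (1) are at most $v$. Apply the second part of (6) to the sum of the sampled $d_i$, with $\eta=1/2$, $a=2v/\varepsilon$ and $b=v$. By (1), except with probability $e^{-1/\varepsilon}$,

$$2\hat v\ge\varepsilon V^\circ/2-2v/\varepsilon .$$

The two bounds together give item 2.

For the remaining items, condition on any outcome of the sampling stage.

*Item 3.* By Lemma 1, the failure probability is at most $N(nh)^2\le\tau\gamma\le\varepsilon^{13}$.

*Item 4.* For $o\in O'$, consider the term $g_o(j)\mathbf 1[o\notin R_j]$. It is unchanged when $o$ is not eligible. Otherwise it becomes zero with probability $h$, and is divided by $1-h$ with probability $1-h$. It is therefore a martingale with mean $c_o$ and values in $[0,\bar g]$, so its variance is at most $\bar gc_o$.

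Different terms have conditionally independent increments. Hence $W_j$ is a martingale with $W_0\le B$ and $\operatorname{Var}W_N\le\bar gB$. By the Doob–Kolmogorov inequality, item 4 fails with probability at most $\bar gB/(\delta B)^2=3\varepsilon^7$.

*Items 5 and 6.* Use the first part of (6) with $\eta=\delta$, $a=\delta B$ and $b=\gamma B$. For item 5, instances fall in the reserve stage independently with probability $q$. For item 6, reveal in each step first $\Delta_j$, and then the types of its members one at a time. By Lemma 1, the variable $c_x\mathbf 1[\text{the pick of }x\text{ is direct}]$ has conditional mean at most $(1-r)g_x(j)$ for $x\in\Delta_j$. Each item fails with probability at most $e^{-1/\varepsilon}$.

The total failure probability is at most $6e^{-1/\varepsilon}+\varepsilon^{13}+3\varepsilon^7\le\varepsilon^2$. □

### C. Budget Feasibility

**Lemma 3.** *On $\mathcal E$, we have $Z_j\le\delta B$ for all $j\le N$, and every request succeeds. In particular, $R_N\subseteq S$.*

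*Proof.* We first show that $Z_j\le\delta B$ implies that all requests before slot $j$ succeed. By (5),

$$\sum_{i<j}G_i\le Z_j+jhB'\le\delta B+(\tau-\varepsilon)B'. \tag{7}$$

By (4) and item 1, $q\,c(U')\le(1-(1-r)\tau+h)B$. Items 5 and 6 then bound the total cost of these requests by

$$
\begin{aligned}
&(1+\delta)^2\big[1-(1-r)\tau+h+\delta+(1-r)(\tau-\varepsilon)\big]B+2\delta B\\
&\qquad\le(1+\delta)^2(1-\varepsilon^2+2\delta)B+2\delta B\ \le\ (1-\varepsilon^2+7\delta)B\ \le\ B .
\end{aligned}
$$

So they all succeed, and $R_j$ is feasible.

We now prove $Z_j\le\delta B$ by induction, starting from $Z_0=0$. For $j\ge1$, the induction hypothesis shows that $R_{j-1}$ is feasible. By item 3, $R_j$ contains at most one further cheap instance. Hence

$$V(R_j\setminus L)\le2V^\circ. \tag{8}$$

Suppose that $Z_j>\delta B$, and let $i<j$ be the last index with $Z_i\le\delta B/2$. Then $Z_{i+1}\le\delta B/2+\bar g$. The picks of steps $i+1,\dots,j-1$ thus have total charge more than $\delta B/2-\bar g$. Those outside $L$ have total charge more than

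$$\delta B/2-(m+1)\bar g\ge\delta B/4 .$$

In these steps the threshold is at least $\kappa\delta B/2$. Each picked instance has marginal utility strictly larger than the threshold times its charge, and deleting $L$ from the earlier picks can only increase that marginal utility. Therefore, using item 2,

$$V(R_j\setminus L)>\frac{\kappa\delta^2B^2}{8}=\frac{\hat v}{8\varepsilon^4}\ge2V^\circ .$$

This contradicts (8), also when $\hat v=0$. □

### D. Competitive Ratio

Fix an order of $O'$, and let $O'_{<o}$ be the set of predecessors of $o$. For $o\in O'\setminus R_j$, define

$$d_o(j)=V(o\mid R_j\cup O'_{<o}),\qquad \nu_o(j)=\big(d_o(j)-\pi_jg_o(j)\big)^+ .$$

The $d_o(j)$ sum to $V(R_j\cup O')-V(R_j)$, so

$$H-V(R_j)\le\sum_{o\in O'\setminus R_j} d_o(j)\le H. \tag{9}$$

Put

$$X_j=\sum_{o\in\Delta_j\cap O'}\nu_o(j),\qquad \mu_j=h\sum_{o\in O'\setminus R_j}\nu_o(j),\qquad M=\sum_{j<N}(1-h)^{N-1-j}(X_j-\mu_j).$$

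If $\nu_o(j)>0$, then $o$ is eligible, because $V(o\mid R_j)\ge d_o(j)$. Lemma 1 and (9) therefore give $\mathbb E[X_j\mid\mathcal F_j]=\mu_j$ and $\operatorname{Var}(X_j\mid\mathcal F_j)\le h\sum_o\nu_o(j)^2\le hH^2$. Martingale differences are orthogonal, $H\le V^*$, and $h\sum_{j<N}(1-h)^{2(N-1-j)}\le1$. Consequently,

$$\mathbb EM=0,\qquad \mathbb EM^2\le(V^*)^2. \tag{10}$$

**Lemma 4.** *On $\mathcal E$, we have $V(R_N)\ge(\alpha(\rho)-5\varepsilon)H-\varepsilon V^*+M$.*

*Proof.* Each step picks at most one instance. Eligibility and the definition of $\nu_o(j)$ give

$$V(R_{j+1})-V(R_j)\ge\pi_jG_j+X_j. \tag{11}$$

By (9) and item 4,

$$\mu_j\ge h\big(H-V(R_j)\big)-hB'\pi_j. \tag{12}$$

Let $\Phi_j=\kappa Z_j^2/2$ and $b_j=\kappa\big(G_j^2+(hB')^2\big)/2$. Squaring the update of $Z_j$ in (5) gives

$$\pi_j(G_j-hB')\ge\Phi_{j+1}-\Phi_j-b_j. \tag{13}$$

Define $\Gamma_j=H-V(R_j)+\Phi_j$, so that $\Gamma_0=H$. Combining (11)–(13),

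$$\Gamma_{j+1}\le(1-h)\Gamma_j+h\Phi_j+b_j-(X_j-\mu_j).$$

Iterating this inequality and using $\Phi_N\ge0$, we obtain

$$V(R_N)\ge\big(1-(1-h)^N\big)H-\sum_{j<N}b_j-\sum_{j<N}h\Phi_j+M. \tag{14}$$

We bound the two sums in turn. By (7) and Lemma 3, $\sum_jG_j\le2B/\varepsilon$. Since $G_j\le\bar g$, it follows that $\sum_jG_j^2\le6\varepsilon^{12}B^2$. Also $N(hB')^2\le\tau h(B')^2\le2\varepsilon^{12}B^2$. Thus

$$\sum_jb_j\le4\varepsilon^{12}\kappa B^2\le4\varepsilon^2V^* .$$

Next, sum (13) over $j$, and use (11) and the feasibility of $R_N$. This gives

$$hB'\sum_j\pi_j\le V(R_N)+\sum_jb_j\le2V^* .$$

Since $\Phi_j=\pi_jZ_j/2\le\pi_j\delta B/2$, we get $\sum_jh\Phi_j\le\delta V^*$. The two sums in (14) therefore total at most $(4\varepsilon^2+\delta)V^*\le\varepsilon V^*$.

Finally, $Nh\ge\tau-2\varepsilon$ and $\tau>1$, so $(1-h)^N\le e^{-\tau+2\varepsilon}\le e^{-\tau}+\varepsilon$. By item 1 and the properties of $\alpha$,

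$$1-(1-h)^N\ge\alpha(r)-\varepsilon\ge\alpha(\rho)-5\varepsilon .$$

Substituting into (14) proves the lemma. □

*Proof of Theorem 1.* Each member of $O$ avoids the sample with probability $1-\varepsilon$, so (1) gives $\mathbb EH\ge(1-\varepsilon)V^*$. By Lemma 2, $\mathbb E[H\mathbf 1_{\mathcal E}]\ge(1-2\varepsilon)V^*$. By (10) and the Cauchy–Schwarz inequality,

$$\mathbb E[M\mathbf 1_{\mathcal E}]=-\mathbb E[M\mathbf 1_{\mathcal E^c}]\ge-\varepsilon V^* .$$

Lemmas 3 and 4, together with $V\ge0$, now yield

$$\mathbb EV(S)\ge\big[(\alpha(\rho)-5\varepsilon)(1-2\varepsilon)-2\varepsilon\big]V^*\ge(\alpha(\rho)-9\varepsilon)V^* .$$

*Case (a).* An optimal set contains at most $1/\gamma$ instances that are not cheap. Removing them loses at most $\mathrm{OPT}/(\gamma\lambda)\le\varepsilon\,\mathrm{OPT}$. So $V^*\ge(1-\varepsilon)\mathrm{OPT}$.

*Case (b).* Every instance is cheap, so $V^*=\mathrm{OPT}$.

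In both cases $\mathbb EV(S)\ge(\alpha(\rho)-10\varepsilon)\mathrm{OPT}$. □

## V. Evaluation

We evaluate the guarantee analytically and report no experiments.

### A. Comparison with Online Algorithms

The table lists limiting competitive ratios, rounded to four places.

| Result | Setting | $\rho\to0$ | $\rho=0.1$ | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ |
|---|---|---|---|---|---|---|
| Li et al. [1] | small contributions | 0.1218 | 0.1218 | 0.1218 | 0.1218 | 0.1218 |
| Abdi et al. [2] | unit costs, large budget | 0.6321 | 0.6321 | 0.6321 | 0.6321 | 0.6321 |
| Theorem 1 | either setting | 0.6321 | 0.6513 | 0.6836 | 0.7500 | 0.8425 |

The improvement concerns the limit. Our exponents are not optimized. For unit costs and budget $k$, our error term is $O(k^{-1/14})$, compared with $O(\log k/\sqrt k)$ in [2].

### B. Comparison with Offline Algorithms

The ratio $\alpha(\rho)$ is a known barrier for offline algorithms. Filmus, Schwartz and Smal [4] prove this when $1/\rho$ is an integer, using Vondrák's symmetry-gap method [7]. Kuhnle [8, Sec. 2.1] reports tightness of the curve and attributes it to Feldman and Kuhnle. We claim no novelty for the barrier. We include a short proof by the same method to verify that it persists under hypothesis (a).

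**Proposition 1.** *Let $8\le k\le n/2$ and $\rho=k/n$. Consider any randomized algorithm, possibly offline, that makes at most $\exp(k^{1/3})$ utility queries. There is an input with unit costs, $B=k$, and $V(\{x\})\le2\,\mathrm{OPT}/k$ for all $x$, on which its ratio is at most $\alpha(\rho)+O(k^{-1/3})$.*

*Proof.* Put $\eta=k^{-1/3}\le1/2$ and $a=(n-k)/k\ge1$. For $(u,v)\in[0,k]\times[0,n-k]$, let

$$y=\frac{u+v}n,\qquad w=\frac uk-\eta,\qquad z=\frac{v+k\eta}{n-k}.$$

Then $y=\rho w+(1-\rho)z$. Define

$$F(u,v)=\begin{cases}1-(1-y)^{a+1},&w\le y,\\ 1-(1-w)(1-z)^a,&w\ge y.\end{cases}$$

In the first region, both partial derivatives equal $(1-y)^a/k$. In the second region, $0\le z\le y\le w<1$ and

$$\partial_uF=\frac{(1-z)^a}k,\qquad \partial_vF=\frac{(1-w)(1-z)^{a-1}}k .$$

On the common boundary $w=y=z$, so the values and derivatives agree. Both derivatives are therefore continuous, lie in $[0,1/k]$, and are nonincreasing in each variable.

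For a $k$-set $Q\subseteq U$, it follows that $V_Q(S)=F(|S\cap Q|,|S\setminus Q|)$ is a data utility. Its values are at most $1$, its singleton values are at most $1/k$, and $V_Q(Q)\ge1-\eta\ge1/2$.

Choose $Q$ uniformly at random. For a fixed $S$, the variable $|S\cap Q|$ is hypergeometric with mean $k|S|/n$. Hoeffding's inequality for sampling without replacement [9] shows that it exceeds its mean by more than $\eta k$ with probability at most $e^{-2\eta^2k}$. Otherwise $V_Q(S)$ equals $V_0(S)=1-(1-|S|/n)^{1/\rho}$.

Fix the algorithm's random bits and the arrival order, and run it on $V_0$. By a union bound, $V_Q$ and $V_0$ agree on all its queries and on its output, except with probability $2\exp(-k^{1/3})$. When they agree, the run on $V_Q$ is identical and obtains at most $\alpha(\rho)$. By averaging, some $Q$ gives a ratio of at most $\big(\alpha(\rho)+2\exp(-k^{1/3})\big)/(1-\eta)$. □

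## VI. Related Work

**The Secretary Problem.** Constant ratios for the submodular knapsack secretary problem were obtained by Bateni et al. [10] and by Feldman, Naor and Schwartz [5]. Kesselheim and Tönnis [11] treat packing constraints, and Klimm and Knaack [12] treat budgeted assignment. Without a smallness assumption these problems contain the classical secretary problem, so no ratio above $1/e$ is possible.

The particular uncertainty–density utility defined in [1] is additive, although that paper places its problem in the submodular setting. For additive utilities and small costs, a ratio of $1-o(1)$ is already known [13]. Our improvement concerns general monotone submodular utilities.

The closest online work is that of Abdi et al. [2]. It uses an adaptive price, computes how long an arriving element would have been eligible, and attenuates its acceptance probability accordingly. Our counters and coin flips are a discrete version of this device, and the ordered marginals in (9) also appear there. Their process runs for at most one unit of time, which gives $1-1/e$. The new ingredients here are the reserve, which extends the process to time $\tau>1$, and the growing charges, which keep the longer process within the budget. The backlog (5) and its quadratic potential follow the drift-plus-penalty method [14].

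**Offline Submodular Maximization.** The curve $\alpha(\rho)$ and the stopping time $\tau(\rho)$ come from the measured continuous greedy algorithm of Feldman, Naor and Schwartz [3]. Filmus, Schwartz and Smal [4] made them explicit for cardinality constraints. For maximum coverage, [4] also mixes an LP solution with a uniform one. When $1/\rho$ is an integer, their uniform term equals the limiting length of our reserve stage. Both algorithms see the entire input before selecting anything.

## VII. Conclusion

For monotone submodular utilities, random arrivals and vanishing contributions, we have raised the competitive ratio $0.1218$ of [1] to any constant below $1-(1-\rho)^{1/\rho}$. This passes $1-1/e$ at every fixed budget share. For $\rho\le1/2$, it shows that deciding online costs nothing in the limiting worst-case ratio of algorithms with polynomially many queries. We have not proved optimality for $\rho>1/2$, nor determined the best rate of convergence.

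## References

[1] J. Li, J. Wu, and Y. Zhu, "Data utility maximization when leveraging crowdsensing in machine learning", in *IEEE/ACM IWQoS*, 2018.

[2] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal, "Optimal submodular secretary and beyond", arXiv:2611.17292, 2026.

[3] M. Feldman, J. Naor, and R. Schwartz, "A unified continuous greedy algorithm for submodular maximization", in *IEEE FOCS*, 2011.

[4] Y. Filmus, R. Schwartz, and A. V. Smal, "Separating coverage and submodular: Maximization subject to a cardinality constraint", in *IPCO*, 2025, arXiv:2411.05553.

[5] M. Feldman, J. Naor, and R. Schwartz, "Improved competitive ratios for submodular secretary problems", in *APPROX*, 2011.

[6] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint", *Operations Research Letters*, vol. 32, pp. 41–43, 2004.

[7] J. Vondrák, "Symmetry and approximability of submodular maximization problems", *SIAM Journal on Computing*, vol. 42, pp. 265–304, 2013.

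[8] A. Kuhnle, "Submodular ground-set pruning: Monotone tightness and a non-monotone separation", arXiv:2605.04428, 2026.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[10] M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam, "Submodular secretary problem and extensions", *ACM Transactions on Algorithms*, vol. 9, no. 4, 2013.

[11] T. Kesselheim and A. Tönnis, "Submodular secretary problems: Cardinality, matching, and linear constraints", in *APPROX*, 2017.

[12] M. Klimm and M. Knaack, "Submodular welfare maximization with budget constraints in the random-order model", arXiv:2606.22520, 2026.

[13] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "Primal beats dual on online packing LPs in the random-order model", in *ACM STOC*, 2014.

[14] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.
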